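\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lap}{(-\Delta)^{(d+1)/2}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of the Implicit Bias of Gradient Descent\\
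for Regression with Two-Layer Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jin and Mont\'ufar on the function that a wide shallow ReLU network learns in least squares regression. For univariate inputs it says that, after an affine adjustment of the labels, gradient descent on all parameters of a width-$n$ network adds a weighted natural cubic spline to the initial function, up to an error of order $n^{-1/2}$. Our proof has two main steps. We compare one step of gradient descent with one step of a fixed kernel iteration, at every input, and sum over time. Then we check by Pythagoras' theorem that the kernel interpolant is the spline. No linearized network, auxiliary training run or optimization problem over parameters is needed. The same two steps give the multivariate theorem. Fourth moments suffice, the initialization need not be symmetric, and the affine adjustment is an explicit generalized least squares fit. We also show by examples that the published statements need two qualifications: a nondegeneracy condition, which the original proof uses too, and a caveat on the class in which the minimum is attained.
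\end{abstract}

\section{Introduction}

A network with more parameters than training samples can fit its data in many ways, and its predictions at new inputs depend on which fit the optimizer returns. This preference of the optimizer is called its implicit bias. For wide networks, \citet{jacot} and \citet{lee} related training to a kernel method, and \citet{zhang} expressed the resulting bias as the minimization of a kernel norm. \citet{jin} made the bias explicit for two-layer ReLU networks in the standard parametrization. Their main theorem states that, up to an error $O_p(n^{-1/2})$, training changes the network by the function that fits the data with the least weighted $L^2$ norm of the second derivative. The weight is determined by the initialization. They also gave a multivariate version in terms of the Radon transform.

Their proof passes through a chain of models. It replaces the network by its linearization, and the linearization by a model in which only the output weights move. Training this model is shown to solve a minimum norm problem over the weights. That problem is sent to an infinite width limit, relaxed by an affine term, and translated to function space. The convergence of training and the first link of the chain are imported from other papers.

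In this work we go directly from the network to the spline. We write down the limit function at the start, and verify separately that training ends near it and that it solves the variational problem. Each verification takes less than a page, and the first includes the convergence of training. Beyond basic analysis we cite only the symmetrization and contraction inequalities and, for multivariate inputs, three textbook formulas for the Radon transform.

Section~\ref{sec:setup} fixes the notation, and Section~\ref{sec:main} states the theorems and compares them with the literature. Section~\ref{sec:gd} treats the training dynamics and Section~\ref{sec:limit} the limit function. Sections~\ref{sec:uni} and~\ref{sec:multi} specialize to one and to several inputs. Proofs that are not given along the way are in the appendices.

\section{Notation and Problem Setup}
\label{sec:setup}

For $x\in\R^d$ we always write $z=(x,1)\in\R^{d+1}$, and likewise $z_j=(x_j,1)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. A network with $n$ hidden units computes
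\[
f(x,\theta)=\langle a,[\Xi z]_+\rangle+b,\qquad
\theta=(\Xi,a,b)\in\R^{n\times(d+1)}\times\R^n\times\R,
\]
where $[\cdot]_+$ is the entrywise positive part. At initialization, the rows $\xi_i$ of $\Xi$ are copies of a weight-bias pair $\xi=(\cW,\cB)$, the entries of $a$ are copies of $n^{-1/2}\cW^{(2)}$, and $b$ is a copy of $n^{-1/2}\cB^{(2)}$, all independent. We put $f_0=f(\cdot,\theta_0)$. We also allow the antisymmetric initialization of \citet{zhang}, in which $n/2$ units are drawn, each is duplicated with the opposite output weight, and $b=0$, so that $f_0=0$.

The data are $\{(x_j,y_j)\}_{j=1}^M$, and $g(\cX)\in\R^M$ is the vector of values of a function $g$ at the inputs. For labels $\tilde y\in\R^M$, gradient descent on the mean squared error is the iteration
\[
\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t),\qquad
L(\theta)=\tfrac1{2M}\|f(\cX,\theta)-\tilde y\|^2 .
\]
All parameters are trained, and the derivative of the ReLU at zero may be given any value in $[0,1]$. Let $r_t=f(\cX,\theta_t)-\tilde y$ be the residual and $\tau=n\eta/M$ the rescaled step size. Define
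\[
K(x,x')=\E\,[\langle\xi,z\rangle]_+[\langle\xi,z'\rangle]_+,\qquad
\bk(x)=(K(x,x_j))_{j},\qquad \bK=(K(x_i,x_j))_{i,j}.
\]
Our standing assumptions are the following.
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $\E\|\xi\|^4<\infty$, and $\cW^{(2)}$ is centered with finite variance.
\item $\bK$ is positive definite.
\item $0<\tau\le\bar\tau$ for a constant $\bar\tau<2/\lambda_{\max}(\bK)$.
\end{enumerate}

A ReLU bends along a hyperplane. Assume $\cU=\|\cW\|>0$ almost surely, and let $H_\xi$ be the hyperplane $\{x:\langle\xi,z\rangle=0\}$, so that $|\langle\xi,z\rangle|=\cU\dist(x,H_\xi)$. For $d=1$ hyperplanes are points of $\Omega=\R$. For $d\ge2$ we label the hyperplane $\langle V,x\rangle=c$ by $(V,c)\in\Omega=\Sph^{d-1}\times\R$, and functions on $\Omega$ are taken to be even, that is, invariant under $(V,c)\mapsto(-V,-c)$. We assume that $H_\xi$ has a density, and define the function $\zeta$ on $\Omega$ by
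\begin{equation}\label{eq:zeta}
\E\big[\cU^2\varphi(H_\xi)\big]=\int_\Omega\varphi\,\zeta\qquad\text{for all }\varphi\ge0 .
\end{equation}
This is the weight function of \citet{jin}. Indeed, if $d=1$ and $\xi$ has a density $p_\xi$, a change of variables gives $\zeta(c)=\int|w|^3p_\xi(w,-wc)\dd w$. If $d\ge2$ and $(\cV,\cC)=(\cW,-\cB)/\cU$, then $\zeta$ is the even part of $p_{\cV,\cC}(V,c)\,\E(\cU^2\mid \cV=V,\cC=c)$, a function that is already even when $\xi$ is symmetric. When $\xi$ has a density, this function equals $\int_0^\infty w^{d+2}p_\xi(wV,-wc)\dd w$. By Fatou's lemma, $\zeta$ is lower semicontinuous in every dimension if $p_\xi$ is continuous.

Let $\cF$ be the Hilbert space of functions $\psi$ on $\Omega$ with $\|\psi\|_\zeta^2=\int_\Omega\psi^2/\zeta<\infty$. Here and below, $0/0=0$ and $t/0=\infty$ for $t>0$. For $\psi\in\cF$ put
\[
T\psi(x)=\frac12\int_\Omega\psi(H)\dist(x,H)\dd H .
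\]
This is a well defined Lipschitz function, since \eqref{eq:zeta} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:Tbound}
\int_\Omega|\psi|\dist(x,\cdot)\le\|\psi\|_\zeta\,(\E\langle\xi,z\rangle^2)^{1/2},\qquad
\int_\Omega|\psi|\le\|\psi\|_\zeta\,(\E\,\cU^2)^{1/2}.
\end{equation}

\section{Main Results}
\label{sec:main}

We first write down the adjustment of the labels and the limit function. Let $Z$ be the matrix with rows $z_j$, and let $e=y-f_0(\cX)$. Choose $\beta=(u,v)\in\R^d\times\R$ to minimize $(e-Z\beta)^\top\bK^{-1}(e-Z\beta)$, and set
\begin{equation}\label{eq:def}
\tilde y_j=y_j-\langle u,x_j\rangle-v,\qquad
\alpha=\bK^{-1}(e-Z\beta),\qquad
h^*=\langle\alpha,\bk(\cdot)\rangle,\qquad g^*=f_0+h^* .
\end{equation}
Then $g^*(\cX)=\tilde y$. The normal equations for $\beta$ read
\begin{equation}\label{eq:normal}
\textstyle\sum_j\alpha_jz_j=0 .
\end{equation}

\subsection{Univariate Regression}

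The following is Theorem~1 of \citet{jin}.

\begin{theorem}[Implicit bias, univariate case]\label{thm:uni}
Let $d=1$, assume \textup{(A1)--(A3)}, and let $\xi$ have a density $p_\xi$. With probability tending to one as $n\to\infty$, gradient descent on the adjusted data $\{(x_j,\tilde y_j)\}_{j=1}^M$ converges to a parameter $\theta^*$ with zero training error, and
\begin{equation}\label{eq:rate}
\sup_{x\in\R^d}\frac{|f(x,\theta^*)-g^*(x)|}{\sqrt{1+\|x\|^2}}=O_p(n^{-1/2}).
\end{equation}
Let $I=[\min_jx_j,\max_jx_j]$ and $S=I\cap\supp\zeta$. Among the functions $g$ on $I$ for which $g-f_0$ has an absolutely continuous derivative, $g^*$ is the unique solution of
\begin{equation}\label{eq:uni}
\min_g\ \int_S\frac{\big((g-f_0)''(x)\big)^2}{\zeta(x)}\dd x
\quad\text{subject to}\quad g(\cX)=\tilde y,\quad (g-f_0)''=0\text{ on }I\setminus S .
\end{equation}
The function $g^*-f_0$ is $C^2$ on every interval on which $\zeta$ is continuous. If $p_\xi$ is continuous, then requiring $g-f_0\in C^2$ leaves the infimum unchanged, and every minimizing sequence converges uniformly to $g^*$.
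\end{theorem}

\subsection{Multivariate Regression}

Let $d\ge2$ and $\gamma_d=\frac12(2\pi)^{1-d}$. The Radon transform $\cR F(H)$ is the integral of $F$ over the hyperplane $H$. For Lipschitz $h$ and $F\in L^p(\R^d)$ with $p<\infty$, the equation $\Lap h=F$ means that $\widehat F=\|\omega\|^{d+1}\widehat h$ as distributions on $\R^d\setminus\{0\}$.\footnote{It is equivalent to ask that $\int h\,\Lap\varphi=\int F\varphi$ for all Schwartz functions $\varphi$. Under our definition the two sides differ by $\int Q\varphi$ for a polynomial $Q$. Both tend to zero along the dilates $t^{-d}\varphi(\cdot/t)$ as $t\to\infty$, so $Q=0$.}
Theorem~6 of \citet{jin} concerns the problem
\begin{equation}\label{eq:multi}
\begin{aligned}
\min_{g\in\operatorname{Lip}(\R^d)}\quad&\int_{\supp\zeta}\frac{\big(\cR\Lap(g-f_0)\big)^2}{\zeta}\\
\text{subject to}\quad&g(\cX)=\tilde y,\qquad \cR\Lap(g-f_0)=0\ \text{ outside }\supp\zeta,\\
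&\Lap(g-f_0)\in L^p(\R^d)\ \text{ for some }1\le p<d/(d-1).
\end{aligned}
\end{equation}
If the inputs do not affinely span $\R^d$, then uniqueness and convergence of solutions are understood modulo the affine functions that vanish at the inputs.

\begin{theorem}[Implicit bias, multivariate case]\label{thm:multi}
Let $d\ge2$, assume \textup{(A1)--(A3)}, and let $(\cV,\cC)$ have a density. With probability tending to one, gradient descent on the adjusted data converges to a parameter $\theta^*$ with zero training error, and \eqref{eq:rate} holds. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},noitemsep]
\item Every feasible $g$ of finite cost in \eqref{eq:multi} has the form $f_0+T\psi+\ell$, where $\ell$ is affine and $\psi=-\gamma_d\cR\Lap(g-f_0)$. Among all functions $f_0+T\psi+\ell$ with $\psi\in\cF$ and $\ell$ affine that fit the adjusted data, $g^*$ is the unique minimizer of the cost $\gamma_d^{-2}\|\psi\|_\zeta^2$.
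\item If $\zeta$ is lower semicontinuous, this minimum is the infimum in \eqref{eq:multi}, and every minimizing sequence of \eqref{eq:multi} converges to $g^*$ uniformly on compact sets. In particular, $g^*$ is the solution of \eqref{eq:multi} whenever there is one.
\item If $\zeta$ agrees with a smooth function on $\{|c|\le\max_j\|x_j\|\}$, then \eqref{eq:multi} has a solution, namely $g^*$.
\end{enumerate}
\end{theorem}

Part (c) covers the multivariate examples of \citet{jin}: Gaussian initialization, and weights uniform on the sphere with biases uniform on a large enough interval. Both theorems are proved in Appendix~\ref{app:main}.

\subsection{Discussion of the Main Results}

\textbf{Interpretation}\quad
The network, the algorithm, the functionals and the rate are those of \citet{jin}. We ask for fourth moments in place of sub-Gaussian tails and drop the symmetry assumption in the multivariate case. The bound \eqref{eq:rate} implies their uniform bounds on $S$ and on compact sets. As in their construction, $(u,v)$ depends on $\theta_0$ through $f_0(\cX)$ and is deterministic when $f_0=0$. Since $f_0''$ is a sum of point masses, smoothness in \eqref{eq:uni} has to be asked of $g-f_0$ and not of $g$. The constraint on $I\setminus S$ comes from their Theorem~13 and is void when $S=I$.

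Two assertions of the printed theorems are false if taken literally, and we prove them in corrected form. First, the theorems are stated for every finite data set, but training cannot always reach zero error (Example~\ref{ex:dead}). The original proof assumes, in its Theorem~10, that the smallest eigenvalue of the empirical tangent kernel stays away from zero. That assumption implies (A2). In turn, (A2) holds automatically in the setting of their Theorem~1 if the inputs are distinct and $\zeta(x_j)>0$ for all $j$ (Appendix~\ref{app:hyp}). Their proof also uses $f_0(\cX)=O_p(1)$, which is why we center $\cW^{(2)}$.

Second, under the printed hypotheses the minimum need not be attained in $C^2$, or under the $L^p$ constraint of \eqref{eq:multi} (Examples~\ref{ex:c2} and~\ref{ex:lp}). We show that $g^*$ attains it in a larger class, that the infimum is the same, and hence that $g^*$ solves the printed problem whenever that problem has a solution. The equality of the infima uses lower semicontinuity of $\zeta$, which follows from the continuous joint density assumed in their Theorem~1. For merely measurable $\zeta$ and $d\ge2$, part (a) is all that we claim about the variational problem.

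\medskip\noindent\textbf{Strategy of the proof}\quad
In Section~\ref{sec:gd} we see that one step of training changes the network at $x$ by $-\tau\langle\bk(x),r_t\rangle$, with an error of order $n^{-1/2}\tau\|r_t\|$. At the training inputs, this estimate shows that the residuals are summable. Summed over time, the same estimate shows that the total change is within $O(n^{-1/2})$ of a combination of the functions $K(\cdot,x_j)$. The data then determine the coefficients, so we never need to follow the trajectory. In Section~\ref{sec:limit} we use \eqref{eq:normal} to cancel the linear part of the ReLU. This gives the curvature of $h^*$ explicitly, and its optimality reduces to one orthogonality relation.

\medskip\noindent\textbf{Related works}\quad
The original proof occupies Appendices C--I of \citet{jin}. It takes the convergence of training from \citet{du} and \citet{allenzhu}, and the linearization estimate from \citet{lee} and \citet{lai}. The closest later work that we know of is by \citet{liang}. They treat mirror flow and, for $d=1$, remove the adjustment of the data at the price of two further terms in the functional. Their theorem is for continuous time and symmetric initialization with unit weights, and it gives pointwise convergence without a rate. Its proof again compares the network with a run that trains only the output weights and then solves a representation cost problem. For training of the output layer alone, the connection with splines goes back to \citet{williams} and \citet{heiss}. For uniform initialization, \citet{bach} computed $K$ in closed form and related it to multivariate splines.

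Most of our ingredients are known. The dominant role of the last layer in the standard parametrization was observed by \citet{daniely}. The splitting \eqref{eq:split}, which lets one use only the Lipschitz property of the ReLU, is the device of \citet{nguyen}, who used it at the training inputs to prove that the loss tends to zero. The induction that keeps the parameters near their initial values, and the argument of Proposition~\ref{prop:pd}, follow \citet{du}. Lemma~\ref{lem:init} is a standard Rademacher complexity computation \citep{bartlett}. Formula \eqref{eq:def} is the classical recipe for a spline with an unpenalized null space \citep{kimeldorf}, and Theorem~\ref{thm:pyth} is a weighted form of the argument of \citet{holladay}. The use of the even part of the ReLU and the operator $\cR\Lap$ come from \citet{ongie}. Lemma~\ref{lem:radon} is a version of a representation found there and in Appendix~I of \citet{jin}, and the smooth case of Lemma~\ref{lem:range} is due to \citet{solmon}. What we add is the use of the one-step estimate at all inputs and directly against $K$, together with the direct verification of optimality. These two changes remove all the intermediate models.

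\section{Gradient Descent for Wide Networks}
\label{sec:gd}

Write $K_\Xi(x,x')=\frac1n\langle[\Xi z]_+,[\Xi z']_+\rangle$. One step of gradient descent is
\begin{equation}\label{eq:update}
\begin{gathered}
a_{t+1}-a_t=-\frac\tau n\sum_jr_{t,j}[\Xi_tz_j]_+,\qquad
b_{t+1}-b_t=-\frac\tau n\sum_jr_{t,j},\\
\Xi_{t+1}-\Xi_t=-\frac\tau n\sum_jr_{t,j}D_{t,j}\,a_tz_j^\top,
\end{gathered}
\end{equation}
where $D_{t,j}$ is a diagonal matrix with entries in $[0,1]$. Changing first $a$ and then $\Xi$ and $b$, we get the exact identity
\begin{equation}\label{eq:split}
\begin{aligned}
f(x,\theta_{t+1})-f(x,\theta_t)={}&-\tau\sum_jr_{t,j}K_{\Xi_t}(x,x_j)\\
&+\big\langle a_{t+1},[\Xi_{t+1}z]_+-[\Xi_tz]_+\big\rangle+(b_{t+1}-b_t).
\end{aligned}
\end{equation}
Near the initialization, the second line is smaller than the first by a factor of order $n$, and $K_{\Xi_t}$ is close to $K$. We measure the initial discrepancy by
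\[
\delta_n=\max_j\,\sup_{x\in\R^d}\frac{|K_{\Xi_0}(x,x_j)-K(x,x_j)|}{\|z\|}.
\]
The next theorem is deterministic, so the labels in it may depend on $\theta_0$.

\begin{theorem}[Training ends near the kernel interpolant]\label{thm:gd}
Assume \textup{(A1)--(A3)}. For every $A>0$ there are $C$ and $n_0$, depending only on $A$, $\bar\tau$, the inputs and the law of $\xi$, with the following property. If $n\ge n_0$ and
\begin{equation}\label{eq:good}
\max\big\{\|a_0\|,\ n^{-1/2}\|\Xi_0\|,\ n^{1/2}\delta_n,\ \|r_0\|\big\}\le A,
\end{equation}
then $\theta_t$ converges to a parameter $\theta^*$ with $f(\cX,\theta^*)=\tilde y$, and for all $x\in\R^d$,
\[
\big|f(x,\theta^*)-f_0(x)+\langle\bk(x),\bK^{-1}r_0\rangle\big|\le Cn^{-1/2}\|z\| .
\]
\end{theorem}

The proof is in Appendix~\ref{app:gd}. Randomness enters only through the following lemma, proved in Appendix~\ref{app:init}.

\begin{lemma}[Size of the initialization]\label{lem:init}
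For the labels $\tilde y$ in \eqref{eq:def}, the left side of \eqref{eq:good} is $O_p(1)$.
\end{lemma}

\section{Curvature of the Infinite Width Limit}
\label{sec:limit}

We now study $h^*$, in any dimension. Put
\[
q(H)=\frac12\sum_j\alpha_j\dist(x_j,H),\qquad \psi^*=\zeta q .
\]
If $H$ misses the convex hull of the inputs, then $\dist(\cdot,H)$ is affine on the hull, and $q(H)=0$ by \eqref{eq:normal}. So $q$ is continuous with compact support, and $\psi^*\in\cF$. From $[t]_+=\frac12|t|+\frac12t$ and \eqref{eq:normal} we get $\sum_j\alpha_j[\langle\xi,z_j\rangle]_+=\cU q(H_\xi)$. Therefore
\[
h^*(x)=\E\big[\cU q(H_\xi)[\langle\xi,z\rangle]_+\big]
=\tfrac12\E\big[\cU^2q(H_\xi)\dist(x,H_\xi)\big]+\tfrac12\big\langle\E[\cU q(H_\xi)\xi],z\big\rangle .
\]
By \eqref{eq:zeta}, this says that $h^*=T\psi^*+\ell^*$ with $\ell^*$ affine.

Call $h=T\psi+\ell$, with $\psi\in\cF$ and $\ell$ affine, an \emph{interpolant} if $h(\cX)=h^*(\cX)$. Since $\alpha$ annihilates affine functions, every interpolant satisfies
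\[
0=\sum_j\alpha_j(h-h^*)(x_j)=\int_\Omega(\psi-\psi^*)\,q=\langle\psi-\psi^*,\psi^*\rangle_\zeta .
\]
We have proved the following.

\begin{theorem}[Optimality of the kernel interpolant]\label{thm:pyth}
The function $h^*$ is an interpolant with $\psi^*=\zeta q$, and every interpolant $T\psi+\ell$ satisfies
\[
\|\psi\|_\zeta^2=\|\psi^*\|_\zeta^2+\|\psi-\psi^*\|_\zeta^2 .
\]
\end{theorem}

It follows that interpolants $T\psi_k+\ell_k$ with $\|\psi_k\|_\zeta\to\|\psi^*\|_\zeta$ converge to $h^*$. Indeed $\psi_k\to\psi^*$ in $\cF$, so $T\psi_k\to T\psi^*$ uniformly on compact sets by \eqref{eq:Tbound}. Then $\ell_k\to\ell^*$ at the inputs, and hence on their affine hull. To compare with classes of smoother functions we use a routine approximation, proved in Appendix~\ref{app:dense}.

\begin{lemma}[Smooth interpolants]\label{lem:dense}
If $\zeta$ is lower semicontinuous, there are interpolants $T\psi_k+\ell_k$ with $\psi_k\in C_c^\infty(\Omega)$ and $\psi_k\to\psi^*$ in $\cF$.
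\end{lemma}

\section{Implicit Bias for Univariate Regression}
\label{sec:uni}

For $d=1$ we have $T\psi(x)=\frac12\int\psi(c)|x-c|\dd c$, and so $(T\psi)''=\psi$. Thus $(g^*-f_0)''=\zeta q$, which vanishes almost everywhere outside $S$ and is continuous wherever $\zeta$ is. Hence $g^*$ is feasible for \eqref{eq:uni}, with cost $\|\psi^*\|_\zeta^2$.

Let $g$ be feasible with finite cost, and let $\psi$ be $(g-f_0)''$ on $I$ and zero elsewhere. Then $g-f_0-T\psi$ is affine on $I$, so $g-f_0$ is the restriction of an interpolant, and its cost is $\|\psi\|_\zeta^2$. By Theorem~\ref{thm:pyth} and the remark after it, $g^*$ is the unique minimizer and the uniform limit of every minimizing sequence. If $p_\xi$ is continuous, Lemma~\ref{lem:dense} gives a minimizing sequence with $g-f_0$ smooth. This proves the assertions of Theorem~\ref{thm:uni} about \eqref{eq:uni}.

\section{Implicit Bias for Multivariate Regression}
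\label{sec:multi}

For $d\ge2$, the following lemma takes the place of the identity $(T\psi)''=\psi$.

\begin{lemma}[Inverting $T$]\label{lem:radon}
Let $F\in L^p(\R^d)$ with $1\le p<d/(d-1)$, and suppose that $\psi=-\gamma_d\cR F$ lies in $\cF$. A Lipschitz function $h$ satisfies $\Lap h=F$ if and only if $h-T\psi$ is affine.
\end{lemma}

A second lemma is needed only to check the $L^p$ constraint in \eqref{eq:multi}. Both are proved in Appendix~\ref{app:multi}.

\begin{lemma}[Range of the Radon transform]\label{lem:range}
Let $\phi\in C_c^\infty(\Omega)$, $x_0\in\R^d$ and $k\in\{0,1\}$. Then $\phi\dist(x_0,\cdot)^k=\cR F$ for a function $F$ that lies in $L^p(\R^d)$ for all $1<p<d/(d-1)$.
\end{lemma}

If $g$ is feasible for \eqref{eq:multi} with finite cost, Lemma~\ref{lem:radon} shows that $g-f_0$ is an interpolant with $\psi=-\gamma_d\cR\Lap(g-f_0)$. Together with Theorem~\ref{thm:pyth} this proves part (a) of Theorem~\ref{thm:multi}.

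Conversely, let $T\psi+\ell$ be an interpolant in which $\psi$ is a finite sum of functions as in Lemma~\ref{lem:range}. By the two lemmas, $f_0+T\psi+\ell$ is feasible for \eqref{eq:multi} with cost $\gamma_d^{-2}\|\psi\|_\zeta^2$. Applied to the interpolants of Lemma~\ref{lem:dense}, this identifies the infimum, and part (b) follows from the remark after Theorem~\ref{thm:pyth}. For part (c), choose $\phi\in C_c^\infty(\Omega)$ equal to $\zeta$ on $\{|c|\le\max_j\|x_j\|\}$. Since $q$ vanishes off this set, $\psi^*=\frac12\sum_j\alpha_j\phi\dist(x_j,\cdot)$, and so $g^*$ itself is feasible.

\section{Conclusion}

The spline description of wide shallow ReLU networks follows from one estimate for a gradient step and one orthogonality relation. The standard parametrization matters only in the first, where it makes the contribution of the hidden layer small. The adjustment of the labels matters only in the second, where it cancels the linear part of the ReLU. Theorem~\ref{thm:gd} holds for arbitrary labels, so it also identifies the outcome of training on unadjusted data, as $f_0+\langle\bk(\cdot),\bK^{-1}e\rangle$. We have not revisited the supplementary results of \citet{jin} on stochastic gradients, skip connections and other activation functions.

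\appendix
\section*{Appendix}

Appendix~\ref{app:main} assembles the main theorems. Appendices~\ref{app:gd} and~\ref{app:init} contain the proofs for Section~\ref{sec:gd}, and Appendices~\ref{app:dense} and~\ref{app:multi} those for Sections~\ref{sec:limit} and~\ref{sec:multi}. Appendix~\ref{app:hyp} examines the hypotheses and is not used in the proofs.

\section{Proof of Theorem~\ref{thm:uni} and Theorem~\ref{thm:multi}}
\label{app:main}

\begin{proof}
Given $\epsilon>0$, Lemma~\ref{lem:init} provides an $A$ such that \eqref{eq:good} holds with probability at least $1-\epsilon$ for all large $n$. On this event Theorem~\ref{thm:gd} applies. By \eqref{eq:def} we have $r_0=-(e-Z\beta)=-\bK\alpha$, so its conclusion reads $|f(x,\theta^*)-g^*(x)|\le Cn^{-1/2}\|z\|$. This proves convergence to zero training error and \eqref{eq:rate}. The assertions about the variational problems were proved in Sections~\ref{sec:uni} and~\ref{sec:multi}.
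\end{proof}

\section{Proof of Theorem~\ref{thm:gd}}
\label{app:gd}

\begin{proof}
We write $\lesssim$ for inequality up to a factor that depends only on $A$, $\bar\tau$, the inputs and the law of $\xi$. Note that $\|z\|\ge1$ and $\|\bk(x)\|\lesssim\|z\|$.

\emph{One step.} Suppose that
\begin{equation}\label{eq:ind}
\|\theta_t-\theta_0\|\le1\quad\text{and}\quad\|r_t\|\le A .
\end{equation}
Then $\|a_t\|\lesssim1$ and $\|\Xi_t\|\lesssim n^{1/2}$, and \eqref{eq:update} gives
\begin{equation}\label{eq:move}
\|a_{t+1}-a_t\|\lesssim n^{-1/2}\tau\|r_t\|,\qquad
\|\Xi_{t+1}-\Xi_t\|+|b_{t+1}-b_t|\lesssim n^{-1}\tau\|r_t\| .
\end{equation}
In particular $\|a_{t+1}\|\lesssim1$. As the ReLU is $1$-Lipschitz, the second line of \eqref{eq:split} is $\lesssim n^{-1}\tau\|r_t\|\|z\|$ in absolute value. For the same reason,
\[
|K_{\Xi_t}(x,x_j)-K(x,x_j)|\le\tfrac1n\big(\|\Xi_t\|+\|\Xi_0\|\big)\|\Xi_t-\Xi_0\|\,\|z_j\|\|z\|+\delta_n\|z\|\lesssim n^{-1/2}\|z\| .
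\]
Hence, for all $x$,
\begin{equation}\label{eq:step}
\big|f(x,\theta_{t+1})-f(x,\theta_t)+\tau\langle\bk(x),r_t\rangle\big|\lesssim n^{-1/2}\tau\|r_t\|\,\|z\| .
\end{equation}

\emph{Convergence.} At the training inputs, \eqref{eq:step} says that $\|r_{t+1}-(\mathrm{Id}-\tau\bK)r_t\|\lesssim n^{-1/2}\tau\|r_t\|$. Let $2\kappa=\min\{\lambda_{\min}(\bK),\,2/\bar\tau-\lambda_{\max}(\bK)\}>0$. The operator norm of $\mathrm{Id}-\tau\bK$ is at most $1-2\kappa\tau$. So if $n_0$ is large enough, \eqref{eq:ind} implies
\[
\kappa\tau\|r_t\|\le\|r_t\|-\|r_{t+1}\| .
\]
Suppose \eqref{eq:ind} holds at times $0,\dots,t$, as it does for $t=0$. Then $\|r_{t+1}\|\le A$, and telescoping gives $\tau\sum_{s\le t}\|r_s\|\le A/\kappa$. By \eqref{eq:move},
\[
\textstyle\sum_{s\le t}\|\theta_{s+1}-\theta_s\|\lesssim n^{-1/2},
\]
and the sum is at most $1$ if $n_0$ is large enough. By induction, \eqref{eq:ind} and these bounds hold for all $t$. The trajectory has finite length, so it converges to some $\theta^*$. The residuals are summable, so $f(\cX,\theta^*)=\tilde y$.

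\emph{The limit.} Put $\hat\alpha=-\tau\sum_{t\ge0}r_t$. Summing \eqref{eq:step} over $t$ gives
\[
\big|f(x,\theta^*)-f_0(x)-\langle\bk(x),\hat\alpha\rangle\big|\lesssim n^{-1/2}\|z\| .
\]
At the training inputs this reads $\|r_0+\bK\hat\alpha\|\lesssim n^{-1/2}$. So we may replace $\hat\alpha$ by $-\bK^{-1}r_0$ in the last display, which is the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:init}}
\label{app:init}

Let $\varepsilon_i$ be independent uniform signs. The symmetrization inequality \citep[Lemma~2.3.1]{vdv} states that for i.i.d.\ variables $Y_i$, independent of the signs, and a countable class of integrable functions $\varphi$,
\[
\textstyle\E\sup_\varphi\big|\sum_i(\varphi(Y_i)-\E\varphi(Y_i))\big|\le2\,\E\sup_\varphi\big|\sum_i\varepsilon_i\varphi(Y_i)\big| .
\]
The contraction inequality \citep[Theorem~4.12]{ledoux} states that for a bounded set $G\subset\R^n$ and a $1$-Lipschitz function $\sigma$ with $\sigma(0)=0$,
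\[
\textstyle\E\sup_{t\in G}\big|\sum_i\varepsilon_i\sigma(t_i)\big|\le2\,\E\sup_{t\in G}\big|\sum_i\varepsilon_it_i\big| .
\]

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We have $\E\|a_0\|^2=\E(\cW^{(2)})^2$ and $\E\|\Xi_0\|^2=n\,\E\|\xi\|^2$. Since $\cW^{(2)}$ is centered, $\E(f_0(x_j)-b_0)^2=\E(\cW^{(2)})^2K(x_j,x_j)$. So $e=O_p(1)$, and the same holds for $r_0=-(e-Z\beta)$, which is a fixed linear function of $e$.

To bound $\delta_n$, fix $j$ and let $Y_i=[\langle\xi_i,z_j\rangle]_+\xi_i$. Then $K_{\Xi_0}(x,x_j)=\frac1n\sum_i[\langle Y_i,z\rangle]_+$, with mean $K(x,x_j)$. Both are positively homogeneous in $z$. The two inequalities above, applied over a countable dense subset of the unit ball, give
\begin{align*}
\E\sup_x\frac{|K_{\Xi_0}(x,x_j)-K(x,x_j)|}{\|z\|}
&\le\frac4n\,\E\sup_{\|w\|\le1}\Big|\sum_i\varepsilon_i\langle Y_i,w\rangle\Big|\\
&=\frac4n\,\E\Big\|\sum_i\varepsilon_iY_i\Big\|
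\le4\|z_j\|\sqrt{\frac{\E\|\xi\|^4}{n}} .
\end{align*}
Now sum over $j$ and apply Markov's inequality. Under antisymmetric initialization $f_0=0$, and $K_{\Xi_0}$ is an average of $n/2$ independent terms, so the same proof applies.
\end{proof}

For the uniform bound on $S$ in the univariate theorem, even these two inequalities can be avoided. One restricts $x$ to $I$ throughout, puts $D=K_{\Xi_0}(\cdot,x_j)-K(\cdot,x_j)$, and uses $\sup_I|D|\le|D(x_1)|+\int_I|D'|$. Here $D(x_1)$ and $D'(x)$ are centered averages whose variance is $O(1/n)$ uniformly in $x$.

\section{Proof of Lemma~\ref{lem:dense}}
\label{app:dense}

\begin{proof}
The set $\{\zeta>0\}$ is open and $1/\zeta$ is locally bounded on it. Hence $\mathcal D=C_c^\infty(\{\zeta>0\})$ is dense in $\cF$. Let $\Lambda\psi$ be the class of $T\psi(\cX)$ in $\R^M/\operatorname{range}Z$. Then $\psi$ belongs to an interpolant exactly when $\Lambda\psi=\Lambda\psi^*$. The map $\Lambda$ has finite rank and is continuous by \eqref{eq:Tbound}, so $\Lambda\mathcal D=\Lambda\cF$. Choose a linear map $B\colon\Lambda\cF\to\mathcal D$ with $\Lambda B=\mathrm{Id}$, take $\phi_k\in\mathcal D$ with $\phi_k\to\psi^*$, and put $\psi_k=\phi_k+B\Lambda(\psi^*-\phi_k)$.
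\end{proof}

\section{Proofs of Lemma~\ref{lem:radon} and Lemma~\ref{lem:range}}
\label{app:multi}

Let $\cR^*\psi(x)=\int_{\Sph^{d-1}}\psi(V,\langle V,x\rangle)\dd V$ be the adjoint of $\cR$, and let $\widehat\chi(\omega)=\int\chi(x)e^{-i\langle\omega,x\rangle}\dd x$. For Schwartz functions $\chi$ on $\R^d$, $d\ge2$, we have \citep[Sections~II.1 and~II.2]{natterer}
\begin{equation}\label{eq:facts}
\int_\R\cR\chi(V,c)e^{-isc}\dd c=\widehat\chi(sV),\qquad
\cR^*\cR\chi=|\Sph^{d-2}|\,\|\cdot\|^{-1}*\chi=\gamma_d^{-1}(-\Delta)^{(1-d)/2}\chi .
\end{equation}
The convolution formula is an identity in polar coordinates and also holds for $|\chi|$. It shows that $\cR^*\cR|\chi|=O(1/(1+\|x\|))$, which is in $L^{p'}$ for every $p'>d$. So for $1\le p<d/(d-1)$, Tonelli's theorem and H\"older's inequality give
\begin{equation}\label{eq:fubini}
\int_\Omega\cR|F|\;\cR|\chi|=\int_{\R^d}|F|\;\cR^*\cR|\chi|\le C_{\chi,p}\|F\|_{L^p} .
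\end{equation}
Taking $\chi$ Gaussian, we see that $\cR$ maps $L^p$ continuously to $L^1_{\mathrm{loc}}(\Omega)$.

\begin{proof}[Proof of Lemma~\ref{lem:radon}]
Let $\widehat\varphi\in C_c^\infty(\R^d\setminus\{0\})$, and let $\chi=(-\Delta)^{(d-1)/2}\varphi$, a Schwartz function. Integrating by parts twice gives $\frac12\int\dist(x,H)\Delta\chi(x)\dd x=\cR\chi(H)$. Therefore
\[
\int T\psi\;\Lap\varphi=-\int_\Omega\psi\,\cR\chi=\gamma_d\int_\Omega\cR F\,\cR\chi=\gamma_d\int F\,\cR^*\cR\chi=\int F\varphi ,
\]
where \eqref{eq:Tbound} and \eqref{eq:fubini} justify the two uses of Fubini's theorem. Thus $\Lap T\psi=F$. So $\Lap h=F$ holds exactly when the Fourier transform of $h-T\psi$ is supported at the origin, that is, when $h-T\psi$ is a polynomial. A Lipschitz polynomial is affine.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
By translation we may assume $x_0=0$, so that the function is $\psi=\phi\,|c|^k$. Since $\psi$ is even, $m(sV)=\int\psi(V,c)e^{-isc}\dd c$ defines a smooth function $m$ on $\R^d\setminus\{0\}$. Products of $|c|^k$ with smooth compactly supported functions, even or not, are Lipschitz, so their Fourier transforms in $c$ are $O(1/(1+|s|))$ uniformly in $V$. This class of products is preserved by derivatives in $V$ and by $\psi\mapsto\partial_c(c\psi)$, which acts on the transform as $-s\partial_s$. Hence, for every multi-index $\nu$,
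\[
|\partial^\nu m(\omega)|\le C_\nu\|\omega\|^{-|\nu|}/(1+\|\omega\|).
\]
Take $0\le\varrho\in C_c^\infty(0,\infty)$ with $\sum_{l\in\mathbb Z}\varrho(2^{-l}s)=1$ for $s>0$, and let $\widehat{F_l}(\omega)=\varrho(2^{-l}\|\omega\|)\,m(\omega)$. The functions $(1+2^l)\widehat{F_l}(2^l\,\cdot)$ are supported in a fixed annulus, and each of their derivatives is bounded uniformly in $l$. Rescaling gives
\[
\|F_l\|_{L^p}\le C\,2^{ld(1-1/p)}/(1+2^l).
\]
For $1<p<d/(d-1)$ we have $0<d(1-1/p)<1$, so $F=\sum_lF_l$ converges in $L^p$. Then $\sum_l\cR F_l$ converges to $\cR F$ in $L^1_{\mathrm{loc}}$. By the first formula in \eqref{eq:facts} and Plancherel's theorem, it also converges to $\psi$ in $L^2$. So $\cR F=\psi$, and we may replace $F$ by its real part.
\end{proof}

\section{On the Hypotheses}
\label{app:hyp}

The empirical tangent kernel is $\frac1n\nabla_\theta f(\cX,\theta_0)\nabla_\theta f(\cX,\theta_0)^\top$. Its $(i,j)$ entry differs from $K_{\Xi_0}(x_i,x_j)$ by at most $(\|a_0\|^2\|z_i\|\|z_j\|+1)/n$, so it converges to $\bK$ in probability. Hence the eigenvalue assumption in Theorem~10 of \citet{jin} implies (A2). Here is a direct criterion.

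\begin{proposition}[Nondegeneracy]\label{prop:pd}
Let the inputs be distinct. Suppose that $d=1$, $p_\xi$ is continuous and $\zeta(x_j)>0$ for all $j$, or that $d\ge2$ and each input lies on a hyperplane near which $p_{\cV,\cC}$ is positive. Then $\bK$ is positive definite.
\end{proposition}

\begin{proof}
Suppose $s^\top\bK s=0$. Then $\Phi(w)=\sum_js_j[\langle w,z_j\rangle]_+$ vanishes almost surely at $w=\xi$. Fix $j$. As $\Phi$ is continuous and positively homogeneous, either hypothesis makes it vanish on an open set that meets $z_j^\perp$. The subspaces $z_i^\perp$ are distinct, so this set contains a point of $z_j^\perp$ that lies on none of the others. Near that point every term of $\Phi$ but the $j$th is linear, while the $j$th has a kink unless $s_j=0$.
\end{proof}

In the following examples $f_0=0$, the inputs are $-x_0,0,x_0$ for a unit vector $x_0$, and the labels are $1,0,1$. When (A2) holds, \eqref{eq:normal} gives $\alpha=t(1,-2,1)$, and $t\neq0$ because the labels are not affine.

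\begin{example}[Some nondegeneracy is needed]\label{ex:dead}
Let $d=1$, and let $p_\xi$ be continuous and supported in $[-1,1]\times[-3,-2]$. Every unit is inactive at every input, so only the output bias moves. No affine adjustment makes the labels constant, and the training error stays away from zero.
\end{example}

\begin{example}[No minimizer in $C^2$]\label{ex:c2}
Let $d=1$. Add to a Gaussian density, for each $k\ge1$, a continuous bump of mass $e^{-k^2}$ supported in $\{(w,b):k<w<k+1,\ |b/w|<e^{-k^2}\}$, and normalize. The result is a positive, continuous, sub-Gaussian density. By \eqref{eq:zeta}, the average of $\zeta$ over $|c|<e^{-k^2}$ is at least a constant times $k^2$. Since $q(0)=t\ne0$, the function $(g^*-f_0)''=\zeta q$ is essentially unbounded near $0$. By Theorem~\ref{thm:uni}, the infimum over $C^2$ is not attained.
\end{example}

\begin{example}[No minimizer under the $L^p$ constraint]\label{ex:lp}
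Let $d=3$, and let $\cW$ be uniform on the sphere. Let $\cB$ be independent of $\cW$, with an even continuous density that is supported in $[-2,2]$ and is positive and nowhere differentiable on $(-2,2)$. Then $\zeta=\zeta(c)$ is a multiple of this density. If \eqref{eq:multi} had a solution, Theorems~\ref{thm:multi} and~\ref{thm:pyth} would give $\zeta q=\cR F$ with $F\in L^p$ and $p<3/2$. Averaging over rotations, and marking averages by a bar, we would get
\[
\zeta(c)\,\bar q(c)=2\pi\int_c^\infty\bar F(r)\,r\dd r,\qquad c>0 .
\]
The right side is differentiable almost everywhere, and $\bar q$ is Lipschitz with $\bar q(0)=t/2\neq0$. So $\zeta$ would be differentiable at almost every small $c>0$, a contradiction.
\end{example}

\end{document}
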